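# Optimal Query Bounds, up to Logarithmic Factors, for Greedy Preference Elicitation on Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many comparisons between two elements are needed to find a base of a matroid with max regret at most $\delta>0$. The unknown additive weights lie in $[0,1]$ and belong to a known polytope of dimension $d$, and answers are error-free. We give a randomized interactive greedy algorithm for any matroid of rank $r$. It asks $\tilde O(d\min\{r,\sqrt{r/\delta}\})$ queries and takes polynomial time, both in expectation, and it achieves the regret bound with high probability. Earlier methods for these queries give bounds at least linear in the number of elements or in $dr$. For $\delta=\varepsilon r$, ours is $\tilde O(d/\sqrt\varepsilon)$. For weighted sums of at least logarithmically many criteria and $\delta\le r/30$, we prove that this number of element comparisons is optimal up to logarithmic factors, already on graphic matroids.

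## Introduction

Incremental elicitation questions a Decision Maker (DM) until some solution is nearly optimal for every utility function compatible with the answers (Boutilier et al. 2006). Matroids suit this approach because the greedy algorithm only uses the order of the elements (Edmonds 1971). Benabbou et al. (2021) built on this fact an interactive greedy algorithm, whose queries compare two elements, and an interactive local search. They proved that both return a base with max regret at most $\delta$. Their bound on the number of queries amounts to comparing all pairs among the $n$ elements. Their experiments use far fewer when the weights depend on a few criteria. Ellendula et al. (2025) reduced the observed numbers further with a polyhedral heuristic.

Better worst-case bounds follow from other works. Let $r$ be the rank and $d$ the dimension of the family of weight functions, and let $\tilde O$ hide powers of $\log(n+1/\delta)$. The elements can be sorted with $O(n+d\log n)$ queries (Fredman 1976). The inference technique of Kane et al. (2017) finds a nearly best element with $\tilde O(d)$ queries (Zhang, Tatti, and Gionis 2023), and calling it at every greedy step gives $\tilde O(dr)$. With comparisons between bases, the results of Cohen-Addad et al. (2025) give $O(n\log n)$ queries, and again $\tilde O(dr)$ for approximate solutions. For element comparisons, we know of no earlier bound that is sublinear in both $n$ and $r$.

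We show that, for weights in $[0,1]$ and error-free answers,
$$\tilde O\big(d\min\{r,\sqrt{r/\delta}\}\big)$$
element comparisons suffice in expectation. The guarantee is the max regret bound of Benabbou et al., except that it holds with probability at least $1-1/n$. A tolerance of one unit of weight thus costs $\tilde O(d\sqrt r)$ queries, and a tolerance $\varepsilon r$ costs $\tilde O(d/\sqrt\varepsilon)$. We also prove a lower bound that matches up to logarithmic factors when there are at least logarithmically many criteria and $\delta\le r/30$.

The square root comes from a product of two errors. With $\tilde O(ds)$ queries, we can list most elements so that the inversions have total size at most $1/s$. With $\tilde O(ds)$ more, we can divide the list into consecutive buckets that each contribute at most $r/s$ to the rank. The greedy algorithm then loses only about $r/s^2$.

After fixing the model, we describe the ordering algorithm, then the greedy algorithm that uses it, and finally the lower bounds.

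## Matroids, Regrets and Comparison Queries

**Matroids.** Let $\mathcal M=(\mathcal S,\mathcal I)$ be a matroid on $n\ge2$ elements, given by an independence oracle, with rank function $\mathrm{rk}$ and set of bases $\mathcal B$. We use deletion, contraction and duality as in (Oxley 2006). Put $\rho=\min\{\mathrm{rk}(\mathcal S),\,n-\mathrm{rk}(\mathcal S)\}$. For $w\in[0,1]^{\mathcal S}$ and $X\subseteq\mathcal S$, let $\mathrm{OPT}(X,w)$ be the largest weight of an independent subset of $X$. Correctness of the greedy algorithm gives
$$\mathrm{OPT}(X,w)=\int_0^1\mathrm{rk}(\{e\in X:w(e)>\tau\})\,d\tau.\tag{1}$$

**Preferences.** The DM's weight function $w^*$ belongs to a known rational polytope $W_0\subseteq[0,1]^{\mathcal S}$ of dimension $d\ge1$, given by inequalities or as a convex hull. The main example is the weighted sum $w(e)=\lambda\cdot y(e)$, where $y(e)\in[0,1]^p$ is known and $\lambda$ ranges over the probability simplex. There $d\le p-1$.

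A query asks which of two elements is preferred. Answers follow a fixed linear order compatible with $w^*$. We write $W$ for the set of $w\in W_0$ such that $w(e)\ge w(f)$ whenever $e$ has been declared preferable to $f$.

**Definition 1.** The *max regret* of a base $B$ and the *disorder* of a list $Q=(e_1,\dots,e_m)$ are
$$MR(B,\mathcal B,W)=\max_{w\in W}\{\mathrm{OPT}(\mathcal S,w)-w(B)\},\qquad D(Q,w)=\sum_{i<m}\big(w(e_{i+1})-w(e_i)\big)^+.$$

Every base has max regret at most $\rho$, so we assume $0<\delta<\rho$.

**Log-concave distributions.** Let $Y$ be an affine function of a log-concave random vector, with mean $m$ and standard deviation $\sigma$. We use three known facts.

- $(F_1)$ If $\sigma>0$, then $\Pr(Y<m-t\sigma)\ge1/e-t$ for $t\ge0$.
- $(F_2)$ $\Pr(|Y-m|>t\sigma)\le e^{1-t}$ for $t\ge0$.
- $(F_3)$ If the vector is uniform on a convex body of dimension $d$, then $|Y-m|\le(d+1)\sigma$ on the whole body.

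The first two follow from Section 5 of (Lovász and Vempala 2007). In particular, $(F_1)$ holds because each side of the mean has probability at least $1/e$ and the density is at most $1/\sigma$. The third is Theorem 4.1 of (Kannan, Lovász, and Simonovits 1995).

## An Interactive Ordering Algorithm

Given a nonempty $X\subseteq\mathcal S$ and $\nu\in(0,1]$, we want a list of most of $X$ whose disorder is at most $\nu$ for all $w\in W$. We may assume $|X|\ge2$.

The algorithm predicts with the approximate mean of a log-concave distribution, as in (Bertsimas and Vempala 2004) and, for rankings, (Alon, Moran, and Moran 2026). It also tilts the distribution by linear functions, as with the entropic barrier (Bubeck and Eldan 2015). Tilting controls the total size of the mistakes as well as their number. For a sufficiently large absolute constant $C$, set
$$\ell=\ln\frac n\nu,\quad T=\Big\lceil\frac{Cd\ell^2}\nu\Big\rceil,\quad\zeta=\frac1{4nT},\quad\eta=\frac\zeta{170d},\quad\kappa=\frac1{2000}.$$

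**States.** We identify a pair $a=(e,f)$ of elements of $X$ with the form $a(u)=u(e)-u(f)$. The answer to this pair is $a$ if $e$ is preferred, and $-a$ otherwise.

A *state* consists of a polytope $K\subseteq W_0$ and a linear function $\theta$. It defines the distribution on $K$ with density proportional to $e^{\theta}$, volumes being taken in the affine hull of $W_0$. To *record* an answer $a$ is to replace $K$ by $K\cap\{u:a(u)\ge-\eta\}$. Only some answers are recorded, although all of them restrict $W$.

Let $m(a)$ and $\sigma(a)$ be the mean and standard deviation of $a(u)$ in the current state. For each new state we compute, by sampling, a point $c\in K$ and numbers $\hat\sigma(a)$. These estimates are *valid* if, for all pairs,
$$|a(c)-m(a)|\le\sigma(a)/10\quad\text{and}\quad\sigma(a)/2\le\hat\sigma(a)\le2\sigma(a).$$

Put $\Delta(a)=|a(c)|+\eta$. The procedure `Settle` asks a pair with $\hat\sigma(a)>20\Delta(a)$ and records the answer, until no such pair remains. With valid estimates, a settled state satisfies
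$$\sigma(a)\le40\Delta(a)\quad\text{and}\quad|m(a)|\le5\Delta(a).\tag{2}$$
An answer $a$ is a *surprise* if $a(c)<-\eta$.

**Testing an order.** We test an order $\pi$ of $X$ as in (Ergün et al. 2000), using a balanced binary search tree on $\pi$. Ancestors refer to this tree. Let $\mathrm{Agree}(c)$ be the sublist of $\pi$ formed by the elements $f$ such that $a(c)\ge-\zeta$ for each pair $a$ made of $f$ and an ancestor, oriented along $\pi$. Every other element has a *witness* pair violating this inequality.

The lowest common ancestor of two elements lies between them in $\pi$. Hence
$$a(c)\ge-2\zeta\quad\text{for every pair }a\text{ of }\mathrm{Agree}(c)\text{ oriented along }\pi.\tag{3}$$

**Algorithm 1: The Interactive Ordering Algorithm**

```
 1  K ← W_0; θ ← 0;
 2  repeat
 3  |  Settle; π ← X listed by decreasing value of c;
 4  |  Draw ⌈Cℓ⌉ uniform elements of X; compare each with its ancestors;
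 5  |  Record the first surprise, if any;
 6  until there was no surprise;
 7  K_0 ← K; c_0 ← c;
 8  for t = 1, ..., T do
 9  |  Settle;
10  |  while |Agree(c)| < 15|X|/16 do
11  |  |  Ask a witness pair of a uniform element of X \ Agree(c);
12  |  |  if the answer is a surprise then record it and Settle;
13  |  Q_t ← Agree(c); A_t ← consecutive pairs of Q_t, oriented along π;
14  |  ω_t(a) ← a(c_0) + |a(c)| + 1/n for all a ∈ A_t;
15  |  Draw a_t ∈ A_t with probability proportional to ω_t, and ask it;
16  |  if the answer is −a_t then record it and set θ ← θ − κ·a_t/ω_t(a_t);
17  return the elements lying in at least 3T/4 lists Q_t, in the order π;
```

The algorithm is interrupted if it exceeds the query budget stated below. It then returns $X$ in any order.

**Proposition 1.** *Algorithm 1 asks $O(d\ell^2/\nu+d\ell^3)$ queries and returns a list $Q$ of at least $3|X|/4$ elements. With probability at least $1-n^{-2}$, we have $D(Q,w)\le\nu$ simultaneously for all $w\in W$.*

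*Proof.* Each $Q_t$ omits at most $|X|/16$ elements, and an element outside $Q$ is omitted more than $T/4$ times. This gives the size of $Q$.

We allow four failure events, each of probability at most $\varepsilon=1/(4n^2)$. The first is an invalid estimate. Polynomially many samples per state make it that unlikely, by $(F_2)$ and Chebyshev's inequality. We analyze the run up to the first invalid estimate.

*Step 1: a potential.* Let $Z=\mathrm{vol}(W_0)^{-1}\int_Ke^{\theta}$, which is initially $1$. There are three kinds of update.

- An answer $a$ recorded by `Settle` has $\sigma(a)>10\Delta(a)$, so $m(a)+\eta\le\sigma(a)/5$. By $(F_1)$, $Z$ is multiplied by at most $1-1/e+1/5<5/6$.
- A surprise $a$ has $m(a)+\eta<\sigma(a)/10$. Also $\sigma(a)>0$, since otherwise $a$ would be a negative constant on $W_0$. Recording it multiplies $Z$ by at most $1-1/e+1/10<3/4$.
- Suppose line 16 records $b=-a_t$. Write $\omega=\omega_t(a_t)$ and $x=\Delta(b)/\omega\le1$. By (2) and $(F_2)$, $|b(u)|/\omega$ is stochastically dominated by $x(45+40E)$, where $E$ is exponential with mean $1$. Thus
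$$\mathbb E\,e^{\kappa|b(u)|/\omega}\le\frac{e^{45\kappa x}}{1-40\kappa x}\le1+\frac x{20},$$
and $Z$ is multiplied by at most $\Pr(b(u)\ge-\eta)+x/20$. If $b$ is a surprise, this is at most $3/4+1/20<5/6$. Otherwise (3) gives $-\eta\le b(c)\le2\zeta$. Then $x\le3\zeta n$, and the factor is at most $1+1/T$.

Let $j$ count the queries of `Settle` and the recorded surprises. We have shown $Z\le e\,(5/6)^j$.

Now take $w\in W$. The set $(1-\eta)w+\eta W_0$ is contained in $K$, and on it $\theta\ge\theta(w)-2\kappa\eta nT\ge\theta(w)-1$. So $Z\ge\eta^de^{\theta(w)-1}$. At all times, therefore,
$$\theta(w)+j\ln(6/5)\le H:=d\ln(1/\eta)+2.\tag{4}$$
Define $y_t(a)=(-a(w))^+/\omega_t(a)$. Since $w$ is compatible with all answers, $\theta(w)=\kappa\sum_ty_t(a_t)\ge0$. Hence
$$j\le6H\qquad\text{and}\qquad\sum_ty_t(a_t)\le H/\kappa,\tag{5}$$
where $H=O(d\ell)$.

*Step 2: the number of queries.* Lines 2–6 make at most $6H+1$ tests, each with $O(\ell^2)$ queries. Call $f$ *misplaced* if comparing it with some ancestor would be a surprise for $c_0$. A test passes with probability at most $(31/32)^{C\ell}$ if more than $|X|/32$ elements would give a surprise. So, except with probability $\varepsilon$, at most $|X|/32$ elements are misplaced.

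The distribution at line 7 is uniform on $K_0$. Put $\Delta_0(a)=|a(c_0)|+\eta$. By (2) and $(F_3)$,
$$|a(u)|\le85d\,\Delta_0(a)\quad\text{for all }u\in K_0.\tag{6}$$
A witness $a$ asked in line 11 has $a(c)<-\zeta=-170d\eta$ with $c\in K_0$. As $a(c_0)\ge0$, (6) forces $a(c_0)>\eta$. If the answer is $-a$, the drawn element is therefore misplaced. If it is $a$, it is a surprise.

More than $|X|/16$ elements are available for this draw, so each draw yields a surprise with conditional probability at least $1/2$. By (5) and Hoeffding's inequality, line 11 is executed $O(H+\ell)$ times, except with probability $\varepsilon$. Adding the $T$ queries of line 15 shows that the budget is respected.

*Step 3: from the sampled pairs to all pairs.* We use a PAC-Bayesian change of measure (McAllester 1999). The key point is that a large violation under $w$ remains visible after only a small move towards $w$.

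Condition on the run up to line 7, and let $\Gamma=45+80\ln n$. By (2), $(F_2)$ and a union bound, the set
$$G=\{u\in K_0:|a(u)|\le\Gamma\Delta_0(a)\text{ for all pairs }a\}$$
has at least half the volume of $K_0$. Note that $\Delta_0(a)\le\omega_t(a)$ on $A_t$.

Let $P_t$ be the conditional law of $a_t$. Let $J$ be the set of numbers $2^i/T\le85d$ with $i\ge0$ an integer. For $h\in J$ and $v\in K_0$, put
$$\alpha=\frac{3\Gamma}{h+3\Gamma},\qquad\xi=(1-\alpha)\Gamma=\frac{\alpha h}3,\qquad V_t(v)=\{a\in A_t:a(v)<-2\xi\omega_t(a)\}.$$
For fixed $v$, the conditional expectation of $e^{-\mathbf 1[a_t\in V_t(v)]}$ is $1-(1-1/e)P_t(V_t(v))\le e^{-P_t(V_t(v))/2}$. Hence
$$\Phi_h=\frac1{\mathrm{vol}(K_0)}\int_{K_0}\exp\Big(\sum_t\Big[\tfrac12P_t(V_t(v))-\mathbf 1[a_t\in V_t(v)]\Big]\Big)\,dv$$
has expectation at most $1$. Except with probability $\varepsilon$, we have $\Phi_h\le|J|/\varepsilon$ for all $h\in J$. This event does not involve $w$, and we assume it from now on.

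Take any $w\in W\subseteq K_0$, and let $v=(1-\alpha)u+\alpha w$ with $u\in G$. Then $|a(v)-\alpha a(w)|\le\xi\omega_t(a)$ on $A_t$, so
$$\{a:y_t(a)>h\}\subseteq V_t(v)\subseteq\{a:y_t(a)>h/3\}.$$
These points $v$ fill a fraction at least $\frac12(1-\alpha)^d\ge\frac12e^{-3\Gamma d/h}$ of $K_0$. Restricting the integral to them gives
$$\frac12\sum_tP_t(y_t>h)\le\#\{t:y_t(a_t)>h/3\}+\frac{3\Gamma d}h+\ln\frac{2|J|}\varepsilon.\tag{7}$$

By (6), $y_t\le85d$. Every $y\in[0,85d]$ satisfies
$$y\le\frac1T+\sum_{h\in J}h\,\mathbf 1[y>h]\qquad\text{and}\qquad\sum_{h\in J}h\,\mathbf 1[y>h/3]\le6y.$$
Multiply (7) by $2h$, sum over $J$, and use (5):
$$\sum_t\mathbb E_{a\sim P_t}\,y_t(a)\le1+\frac{12H}\kappa+6\Gamma d|J|+340d\ln\frac{2|J|}\varepsilon.\tag{8}$$
The right-hand side is at most an absolute constant times $d(\ell+\ln C)^2$.

*Step 4: the returned list.* By telescoping and (3), $\sum_{a\in A_t}a(c_0)\le1$ and $\sum_{a\in A_t}|a(c)|\le1+4n\zeta\le2$. Thus $\sum_a\omega_t(a)\le4$, and $D(Q_t,w)\le4\,\mathbb E_{P_t}y_t$.

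Let $e,f$ be consecutive in $Q$. Both belong to $Q_t$ for at least $T/2$ values of $t$. For each such $t$, $(w(f)-w(e))^+$ is at most the disorder of the part of $Q_t$ from $e$ to $f$. Different consecutive pairs of $Q$ use disjoint pairs of $A_t$. Therefore
$$D(Q,w)\le\frac2T\sum_tD(Q_t,w)\le\frac8T\sum_t\mathbb E_{P_t}y_t.$$
By (8), this is at most $\nu$ when $C$ is large enough. □

Note that Algorithm 1 takes time polynomial in $1/\nu$ and the input size. The only nontrivial operation is sampling. Membership in $K$ is decided by linear programming, which also locates a copy of $\eta W_0$ inside $K$. Moreover $|\theta|\le nT$ on $W_0$. The polynomial-time rounding and sampling algorithms of Lovász and Vempala (2006) therefore apply. Their total variation error can be included in the first failure event.

## An Interactive Greedy Algorithm

A small disorder is not enough, since one inversion may pass over many elements of the base. We therefore divide the list into buckets, using the following splitting procedure. Its pigeonhole and sampling arguments are due to Kane et al. (2017) and Kane, Lovett, and Moran (2019). We include them because we need balanced parts.

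**Proposition 2.** *Let $X\subseteq\mathcal S$ with $|X|\ge2$, and let $0<\gamma<1$. With $O(d\ln^3(n/\gamma))$ queries and polynomial time, both in expectation, one can find a pivot $g\in X$ and a partition $(X^+,X^-)$ of $X$ into parts of size at least $|X|/8$ such that, for all $w\in W$,*
$$w(f)\ge w(g)-\gamma\ \text{ on }X^+\qquad\text{and}\qquad w(f)\le w(g)+\gamma\ \text{ on }X^-.$$

*Proof.* Given $g$, call $f$ *safe above* if the first inequality holds throughout $W$, and *safe below* if the second does. Both properties are tested by linear programming. Let $k$ be the least positive integer with $2^k>(1+2k/\gamma)^{d+1}$. Then $k=O(d\ln(n/\gamma))$.

We claim that, among any $k$ elements on the same side of $g$ in the DM's order, one becomes safe on that side once $g$ and the others are sorted. By symmetry, let $f_1,\dots,f_k$ be preferred to $f_0=g$, in increasing order, and let $b_i(u)=u(f_i)-u(f_{i-1})$.

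Consider the affine functions on $W_0$ with the maximum norm, a space of dimension $d+1$. The $2^k$ subset sums of the $b_i$ have norm at most $k$. By comparing volumes, two of them are within distance $\gamma$. Up to sign, their difference is $z=\sum_{i\le j}\epsilon_ib_i$, with $\epsilon_i\in\{-1,0,1\}$ and $\epsilon_j=1$. Every $u\in W_0$ compatible with the order of $f_0,\dots,f_{j-1}$ satisfies
$$u(f_j)-u(g)=z(u)+\sum_{i<j}(1-\epsilon_i)b_i(u)\ge-\gamma,$$
which proves the claim.

So, in any set, fewer than $2k$ elements are not made safe on their true side by sorting $g$ and the others. Apply this to a uniform element of a uniform $(32k+1)$-subset of a set $Y$. It follows that sorting $g$ with a uniform subset of $Y$ of size $\min\{|Y|,32k\}$ leaves, in expectation, at most $|Y|/16$ elements of $Y$ not safe on their true side.

One attempt draws $g$ uniformly and performs this sampling on $Y=X\setminus\{g\}$. It then repeats the sampling on the elements that are safe on neither side, until none remain. This takes $O(k\ln k\ln n)$ queries in expectation.

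With probability at least $1/2$, each side of $g$ contains at least $|X|/4$ elements, counting $g$. Given $g$, with probability at least $1/2$, the first sample leaves at most $|X|/8$ elements not safe on their true side. If both events occur, at least $|X|/8$ elements are safe above and at least $|X|/8$ are safe below. The required partition then exists, by distributing the elements that are safe on both sides. We repeat attempts until it exists, which takes at most four in expectation. □

For a sequence of buckets $X_1,X_2,\dots$, put $Y_i=X_1\cup\dots\cup X_i$. The *increment* of $X_i$ is $\mathrm{rk}(Y_i)-\mathrm{rk}(Y_{i-1})$. It does not change when another bucket is split. Algorithm 2 takes a list $Q$, a threshold $\beta\ge0$ and a precision $\gamma$.

**Algorithm 2: Greedy Search on Buckets**

```
1  Start with the single bucket Q;
2  while some bucket X has |X| ≥ 2 and increment > β do
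3  |  Replace X by X⁺ followed by X⁻, using Proposition 2;
4  Scan the buckets in order, and each bucket in the order of Q;
5  Keep each element that preserves independence;
6  return the set B_Q of kept elements;
```

**Proposition 3.** *Let $\mathrm{rk}(Q)\le r$. Algorithm 2 makes $O(r\ln n/\max\{1,\beta\})$ splits. It returns a maximal independent subset $B_Q$ of $Q$ such that, for all $w\in W$,*
$$\mathrm{OPT}(Q,w)-w(B_Q)\le\beta\,D(Q,w)+2\gamma nr.$$

*Proof.* The tree of splits has depth $O(\ln n)$. At each depth the increments sum to at most $r$, and a split bucket has increment at least $\max\{1,\beta\}$. This bounds the number of splits.

Fix $w\in W$ and let $U_\tau=\{e\in Q:w(e)>\tau\}$. By (1), the loss is the integral over $\tau\in[0,1]$ of the *deficit* $\mathrm{rk}(U_\tau)-|B_Q\cap U_\tau|$. There are fewer than $n$ pivots, so the levels within $\gamma$ of a pivot's weight contribute at most $2\gamma nr$.

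At any other level, every split has $X^+\subseteq U_\tau$ or $X^-\cap U_\tau=\emptyset$. By induction on the splits, $Y_{i-1}\subseteq U_\tau\subseteq Y_i$ for some final bucket $X_i$. Every prefix of the scan has deficit zero. So the deficit of $U_\tau$ is zero if $X_i$ is a singleton or if $U_\tau$ is a prefix of $Q$. Otherwise it is at most the increment of $X_i$, hence at most $\beta$.

Finally, if $U_\tau$ is not a prefix of $Q$, then $w(e)\le\tau<w(f)$ for some consecutive $e,f$ in $Q$. These levels have measure at most $D(Q,w)$. □

It remains to handle the elements omitted by Algorithm 1. As in sampling algorithms for matroids (Karger 1998), we use the base of a subset to discard the rest of that subset. Passing to the dual when needed ensures that a constant fraction of the elements disappears. Set
$$R=1+\lfloor\log_{4/3}n\rfloor,\qquad\nu=\sqrt{\frac\delta{2R\rho}},\qquad\gamma=\frac\delta{4Rn\rho}.$$

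**Algorithm 3: Interactive Greedy Search by Rounds**

```
1  B ← ∅; N ← M;
2  while the ground set E of N is not empty do
3  |  if N has rank at most |E|/2 then N' ← N;
4  |  else N' ← the dual of N, with weights 1 − w and all answers reversed;
5  |  if δ ≤ 1/ρ then Q ← E in any order; β ← 0;
6  |  else Q ← Algorithm 1 on (E, ν) for the weights of N'; β ← ρν;
7  |  B_Q ← Algorithm 2 on (Q, β, γ) in N'; F ← Q \ B_Q;
8  |  if line 3 applied then delete F from N;
9  |  else contract F in N; B ← B ∪ F;
10 return B;
```

**Proposition 4 (main result).** *Let $\mathcal M$ be any matroid, let $W_0\subseteq[0,1]^{\mathcal S}$ be a polytope of dimension $d$, and let $0<\delta<\rho$. For every $w^*\in W_0$, Algorithm 3 asks*
$$O\Big(d\,\min\big\{\rho,\sqrt{\rho/\delta}\big\}\,\ln^6(n+1/\delta)\Big)$$
*element comparisons and takes polynomial time, both in expectation. It returns a base $B$ with $MR(B,\mathcal B,W)\le\delta$ with probability at least $1-1/n$, and with certainty when $\delta\le1/\rho$.*

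*Proof.* Taking minors increases neither rank nor corank, so $N'$ has rank at most $\min\{\rho,|E|/2\}$. As $|Q|\ge3|E|/4$, we get $|F|\ge|E|/4$. There are thus at most $\min\{R,n\}$ rounds. All calls to Algorithm 1 succeed with probability at least $1-1/n$, and there are no such calls when $\delta\le1/\rho$. Assume they succeed.

Consider one round, with ranks and weights taken in $N'$. For $U\subseteq E$, submodularity applied to $U\setminus F$ and $U\cap Q$ gives
$$\mathrm{rk}(U)-\mathrm{rk}(U\setminus F)\le\mathrm{rk}(U\cap Q)-|U\cap B_Q|.$$
With $U=E$, this shows that deleting $F$ preserves the rank. Integrating over the level sets of a compatible $w$, and using (1) and Propositions 1 and 3, we obtain
$$\mathrm{OPT}(E,w)-\mathrm{OPT}(E\setminus F,w)\le\mathrm{OPT}(Q,w)-w(B_Q)\le\rho\nu^2+2\gamma n\rho=\frac\delta R.$$

In a dual round, complementation maps bases of $N$ with weights $w$ to bases of $N'$ with weights $1-w$, and it preserves weight differences. Deletion in $N'$ is contraction in $N$. In both cases, then, the round restricts the remaining bases of $\mathcal M$ to a nonempty subfamily and lowers the best weight by at most $\delta/R$. At the end only $B$ remains. Since $W$ only shrinks, $B$ loses at most $\delta$ for every $w$ in the final set $W$.

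Let $L=\ln(n+1/\delta)$. If $\delta\le1/\rho$, a round makes $O(\rho L)$ splits, each of expected cost $O(dL^3)$. Otherwise it makes $O(L/\nu)$ splits and spends $O(dL^2/\nu+dL^3)$ queries in Algorithm 1. There are $O(L)$ rounds and $1/\nu=O(\sqrt{L\rho/\delta})$, which gives the query bound. Algorithm 1 is only called when $1/\nu\le\rho\sqrt{2R}$, so the expected time is polynomial. □

**Example 1.** Consider spanning trees of a connected graph on $v$ nodes, with edge weights given by a weighted sum of $p$ criteria in $[0,1]$. Suppose the DM accepts an average loss of $\varepsilon$ per selected edge, so that $\delta=\varepsilon(v-1)$. Finding a nearly best edge at each greedy step gives $\tilde O(pv)$ queries. Proposition 4 gives $\tilde O(p/\sqrt\varepsilon)$, where the size of the graph enters only through logarithms.

## Lower Bounds on the Number of Queries

We now take $W_0$ to be the set of weighted sums of $p$ criteria with values in $[0,1]$. Call a randomized algorithm *$\delta$-correct* on an instance if it compares only pairs of elements and, for every DM, returns with probability at least $2/3$ a base within $\delta$ of the optimum for $w^*$. This is weaker than a max regret guarantee.

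The constructions hide one favorable element in an otherwise fixed order, as in the exact lower bounds of Jamieson and Nowak (2011) and Kane et al. (2017). Here that element has many copies and a controlled margin.

**Proposition 5.** *Let $r\ge1$ and $0<\delta\le r/30$. In each case below, there is an instance on a graphic matroid of rank $r$, with $\rho=r$ and $n\le rp$, on which every $\delta$-correct algorithm needs the stated expected number of queries for some DM.*

1. *Let $s=\min\{r,\lfloor\sqrt{r/(30\delta)}\rfloor\}$ and $b=\lceil8\ln(2s)\rceil$. If $p\ge12b$, it needs $\Omega(ps/b)$ queries.*
2. *For fixed $p\ge3$, it needs $\Omega\big(\min\{r,(r/\delta)^{\frac12-\frac1{2(p-1)}}\}\big)$ queries, provided this minimum exceeds a constant. Both constants depend on $p$.*

*Proof.* Suppose we have $h$ candidate DMs and a default order of the elements such that:

- (a) each pair of elements is ordered differently from the default by at most one candidate;
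- (b) no base is within $\delta$ of the optimum for two candidates.

Let a $\delta$-correct algorithm ask at most $m$ queries in expectation on each candidate. Stopped after $6m$ queries, it still succeeds with probability at least $1/2$. Fix its random choices and give it the default answers. By (a), at most $6m$ candidates depart from this run. By (b), its output suits at most one other candidate. Hence $6m+1\ge h/2$, that is, $m\ge(h-2)/12$.

In both cases the graph is a path of $r$ classes of parallel edges, so a base takes one edge per class. The classes are distributed over $s\le r$ levels, with at least $\lfloor r/s\rfloor\ge r/(2s)$ classes per level. The weights at different levels will lie in disjoint intervals. Copies of an edge are ordered in one fixed way by all candidates.

For each candidate, the best edge of each class will win by at least some margin $\mu$. The optima of two candidates will differ on a whole level. A base within $\delta$ of an optimum differs from it in at most $\delta/\mu$ classes, so (b) holds whenever
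$$\delta<\frac{\mu r}{4s}.\tag{9}$$

*Case 1.* Choose words $z_1,\dots,z_s\in\{1,2,3,4\}^b$ such that any two agree in at most $b/2$ positions. They can be chosen one at a time, since by Hoeffding's inequality each word excludes a fraction at most $e^{-b/8}\le1/(2s)$ of all words.

Let $q=\lfloor p/(4b)\rfloor\ge3$. Index $4bq$ criteria by triples $(i,j,x)$ with $1\le i\le q$, $1\le j\le b$ and $1\le x\le4$, and set the other criteria to zero. Each class contains one edge of each type $k\in\{0,\dots,q\}$. At level $o$, type $k$ has value $(7(o-1)+\phi)/(7s)$ on criterion $(i,j,x)$. Here $\phi=5$ for $k=0$, and for $k\ge1$,
$$\phi=1-\frac k{q+1}+\begin{cases}3&\text{if }k<i,\\ 6\cdot\mathbf 1[x=z_o(j)]&\text{if }k=i,\\ 0&\text{if }k>i.\end{cases}$$

Candidate $(i,o)$ gives weight $1/b$ to each criterion $(i,j,z_o(j))$. At every level other than $o$, the middle term averages to a number in $[0,3]$. So the types are strictly ordered $0,1,\dots,q$ from best to worst, and every type $k\ge1$ has average $\phi$ below $4$. This defines the default order.

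At level $o$, the only change is that type $i$ has average $\phi$ above $6$ and comes first. A reversed pair identifies both $o$ and $i$, which proves (a). The margin is at least $\mu=1/(7s)$, and (9) holds because $\delta\le r/(30s^2)$. There are $h=qs\ge3$ candidates, giving at least $qs/36$ queries.

*Case 2.* The unit vectors of $\mathbb R^p$ orthogonal to $\mathbf 1$ form a sphere of dimension $p-2$. By a packing argument, it contains points $z_1,\dots,z_s$ with pairwise inner products at most $1-2\chi$, where $\chi=c_ps^{-2/(p-2)}$ and $0<c_p\le1$.

Each class at level $o$ has two edges, with criterion vectors
$$\frac{3o-\frac32+\frac{1-\chi}p}{3s}\,\mathbf 1\qquad\text{and}\qquad\frac{(3o-\frac32)\mathbf 1+z_o}{3s}.$$
Candidate $o'$ has $\lambda=(\mathbf 1+z_{o'})/p$. The weight of the second edge minus that of the first is $(z_o\cdot z_{o'}-1+\chi)/(3ps)$, which is positive exactly when $o=o'$. So (a) holds, with margin $\mu=\chi/(3ps)$.

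Condition (9) becomes $s^{(2p-2)/(p-2)}<c_pr/(12p\delta)$. Taking the largest such $s\le r$ and $h=s$ finishes the proof. □

Since $d\le p-1$ and $n\le rp$, Case 1 matches Proposition 4 up to a power of $\ln(rp+1/\delta)$. Case 2 shows that a polynomial dependence on $r/\delta$ is unavoidable even with three criteria. Neither case applies to queries comparing larger sets.

## Conclusion

For additive weights in $[0,1]$ from a $d$-dimensional polytope, $\tilde O(d\min\{\rho,\sqrt{\rho/\delta}\})$ error-free element comparisons reduce the max regret to $\delta$ on any matroid, with high probability and in expected polynomial time. Under the conditions of Case 1 of Proposition 5, only logarithmic factors can be saved.

The analysis is asymptotic: its constants are large, and we report no numerical tests. For a fixed number $p\ge3$ of criteria, our bounds on the exponent of $r/\delta$ are $\frac12-\frac1{2(p-1)}$ and $\frac12$, and the exact value remains open. We also do not know whether a deterministic algorithm can achieve the same number of queries.
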